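\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTnc}{\mathrm{OPT}_{\mathrm{nc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{observation}{Observation}

\title{Ratio exactly $5/4$ for pseudo-polynomial strip packing\\ with few wide flat items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time polynomial in the width of the strip, Strip Packing can be approximated within $5/4+\eps$, and no ratio below $5/4$ is possible unless $\mathrm{P}=\mathrm{NP}$. Jansen and Rau asked whether $5/4$ itself can be attained. We attain it for instances in which only a constant number of items are both wide and flat, that is, wider than a suitable constant fraction of the strip and lower than a fixed fraction of the tallest item. The lower bound holds for these instances, so the ratio is optimal. The question remains open for instances with many wide flat items.

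The same structural result determines the price of contiguity for narrow jobs. If every job needs at most a sufficiently small constant fraction of the machines, then the best contiguous schedule is at most $5/4$ times as long as the best non-contiguous one, and this factor is tight.
\end{abstract}

\section{Introduction}

An instance of Strip Packing consists of a strip of integral width $W$ and $n$ rectangular items. Item $i$ has an integral width $w(i)\le W$ and an integral height $h(i)$. The items must be placed in the strip without rotation or overlap, and $\OPT$ is the least possible height of such a packing. We write $h_{\max}$ for the largest item height and $w(S)$ for the total width of a set $S$. Fractional coordinates are allowed, since rounding all coordinates down preserves feasibility.

An algorithm is pseudo-polynomial if its running time is polynomial in $W$ and the input length. Such algorithms cannot have a ratio below $5/4$ unless $\mathrm{P}=\mathrm{NP}$~\cite{HJRS}. Jansen and Rau~\cite{JR} achieved $5/4+\eps$ and asked whether the $\eps$ can be removed. Taking $\eps$ of order $1/\OPT$ does not answer this, because the exponent of $W$ in their running time grows with $1/\eps$. We remove the $\eps$ under one restriction on the instance.

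\begin{theorem}\label{thm:main}
For every integer $k\ge1$ there is a $\mu>0$ with the following property. Suppose that at most $k$ items are both wider than $\mu W$ and lower than $h_{\max}/k$. Then a packing of height at most $\frac54\OPT$ can be found in time $(nW)^{\Oh_k(1)}$ times a polynomial in the input length. Unless $\mathrm{P}=\mathrm{NP}$, no pseudo-polynomial algorithm has a smaller ratio on these instances.
\end{theorem}

For example, the theorem covers arbitrary widths when $h_{\max}/h_{\min}$ is bounded, and arbitrary heights when all but $k$ items have width at most $\mu W$. The heights may be exponentially large and pairwise distinct. We were not able to treat an unbounded number of wide flat items, so the question of~\cite{JR} is not settled in full.

An item can also be read as a job that needs $w(i)$ consecutive machines, out of $W$, for $h(i)$ time units. Let $\OPTnc$ be the optimal makespan if the machines of a job need not be consecutive. The worst case of $\OPT/\OPTnc$, which we call the price of contiguity, lies between $5/4$ and $2$~\cite{BDGS,Steinberg}. For narrow jobs we determine it.

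\begin{theorem}\label{thm:price}
There is an absolute constant $\mu_0>0$ such that $\OPT\le\frac54\OPTnc$ whenever all widths are at most $\mu_0W$. A packing of height at most $\frac54\OPTnc$ can then be found in pseudo-polynomial time. For every $\mu>0$ there is an instance with all widths at most $\mu W$ and $\OPT\ge\frac54\OPTnc$.
\end{theorem}

The exponents in our running times are very large, and the algorithms are not meant to be practical.

\subsection*{Related Work}

\paragraph{Strip Packing.}
The pseudo-polynomial ratio went from $3/2+\eps$~\cite{JT} through $7/5+\eps$~\cite{NW} and $4/3+\eps$~\cite{GGIK,JR43} to $5/4+\eps$~\cite{JR}. The first lower bound was $12/11$~\cite{AKPP}. For Demand Strip Packing, in which items may be sliced vertically, the lower bound $5/4$ and the ratio $5/4+\eps$ were obtained in~\cite{JRT}.

We use three known results.
\begin{itemize}
\item It is strongly NP-hard to decide whether $\OPT\le4$~\cite{HJRS}.
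\item For fixed $\eps>0$, a packing of height at most $(1+\eps)\OPT+h_{\max}$ can be found in polynomial time~\cite{JS}.
\item NFDH packs items of width at most $\omega$, height at most $\tau$ and total area at most $(u-\omega)(v-\tau)$ into a $u\times v$ rectangle, where $u>\omega$ and $v>\tau$~\cite{CGJT}.
\end{itemize}

\paragraph{Parallel task scheduling.}
The non-contiguous problem has an approximation scheme when the number of machines is polynomially bounded~\cite{JT}. The difference between the two optima was studied by B\l{}\k{a}dek et al.~\cite{BDGS}.

\subsection*{Methodology and Organization of this Paper}

As in~\cite{JR}, we enlarge the packing by a quarter and arrange the items higher than $\OPT/4$ in three layers. Sorting two layers in opposite directions is due to~\cite{NW}. Aligning the middle layer at height $3/4$ in some places and at $1/2$ in others is due to~\cite{JR}. Our order of the layers resembles the canonical three-machine schedules of Du and Leung~\cite{DL}.

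These arrangements can reach the height $\frac54\OPT$ exactly. We therefore cannot round the heights of tall items, and there is no extra $\eps$ with which to make room for leftover items. Three ingredients deal with this.

First, we reorder the tall items into a number of sorted rows that does not depend on the number of distinct heights. Section~\ref{sec:simple} does so for an interval with suitable ends, and Section~\ref{sec:general} shows that a constant number of such intervals suffices.

Second, in Section~\ref{sec:structure} we reproduce one original column many times, using only items that are no higher than the ones in that column. This leaves an empty rectangle of height exactly $\OPT/4$.

Third, the dynamic program of Section~\ref{sec:algorithm} fills sorted rows that face each other without rounding their items. It scans the items by the distance of their height from $\frac38\OPT$.

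\section{The Simplified Case}\label{sec:simple}

Until Section~\ref{sec:algorithm}, heights are divided by an upper bound $T$ on the height of the given packing. An item is \emph{tall} if its height exceeds $1/4$.

A \emph{shelf} is a set of items placed side by side without gaps and sorted by height. Its items either all \emph{stand} on one horizontal line or all \emph{hang} from one. Its \emph{frame} is its bounding rectangle.

Consider a standing shelf below a hanging shelf, sorted in opposite directions. Let $M$ be the largest total height of two items, one from each shelf, that lie above one another. The shelves form a \emph{facing pair} if $M\le3/4$ and their two lines are at distance at least $(M+3/4)/2$. Whenever we arrange items in shelves, we require that frames overlap only in facing pairs.

Now consider a box of height $b\le1$ in the given packing, with its floor at height $0$. We cut it into thin \emph{columns} so that every item occupies whole columns, and we refine the columns whenever necessary. Two items \emph{meet} if they share a column. An item \emph{crosses} $x$ if $x$ is an inner point of its horizontal projection. It \emph{spans} an interval if the projection contains that interval.

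A tall item may satisfy either of two conditions: its bottom is at height at most $1/4$, or its top is at height at least $b-1/4$. It is \emph{low} if it satisfies only the first, \emph{high} if it satisfies only the second, \emph{full} if it satisfies both, and a \emph{middle} item if it satisfies neither. A low or high item is \emph{long} if its height exceeds $b/2$, and \emph{short} otherwise. Middle items and long items are \emph{central}. Two items are \emph{compatible} if their heights add up to at most $b-1/4$.

\begin{observation}\label{obs:classes}
A full item meets no other tall item, and every other tall item is lower than $b-1/4$. A middle item is compatible with each low or high item that it meets. A column contains at most one low, one high and one central item.
\end{observation}

Indeed, no tall item fits below a low item or above a high one. Two middle items cannot meet, since both lie in a vertical range of length $b-1/2\le1/2$. Two long items have total height above $b$. A long item and a middle item have total height above $b/2+1/4\ge b-1/4$.

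Let $b>1/2$. In columns without a full item we add \emph{dummy} low, high and middle items, each of height $0$ and one column wide, so that each such column has exactly one low, one high and one central item. Observation~\ref{obs:classes} stays true.

Let $[s,e]$ be an interval without full items whose ends are not crossed by central items. Let $P$ and $L$ be the low and the high item crossing $s$. Let $R$ and $Q$ be the low and the high item crossing $e$. Each of these may be absent, in which case it counts as having height $0$. Let $M_2$ consist of the middle items in $[s,e]$ that meet $R$ or $Q$, and let $M_1$ consist of the others. The interval is \emph{sortable} if the following hold.
\begin{enumerate}
\item[(S1)] No item crosses both ends, and no item of $M_2$ meets $L$.
\item[(S2)] If the interval contains a long low item, then $P$ is absent. If it contains a long high item, then $Q$ is absent.
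\item[(S3)] $P$ is compatible with every middle item of the interval.
\item[(S4)] Either $Q$ is compatible with every middle item of the interval, or the interval has no long item and every item of $M_2$ meets $Q$.
\end{enumerate}
Horizontal and vertical mirror images of sortable intervals are also called sortable.

\begin{lemma}\label{lem:sort}
Let $[s,e]$ be sortable. Enlarge the box to height $b+1/4$, with $P$ and $R$ on its floor and $L$ and $Q$ at its ceiling. Then the tall items inside $[s,e]$ can be arranged there in six shelves without moving these four items.
\end{lemma}

\begin{proof}
Put $c=b/2+1/4$, so that $b-1/4\le c$ and $c+b/2=b+1/4$. From left to right we form the following three sequences, each of which fills $[s,e]$ exactly.
\begin{itemize}
\item At the ceiling: $L$, the short high items by decreasing height, and then the long high items or $Q$.
\item The central items: the long low items, $M_1$ by decreasing height, $M_2$ by increasing height, and the long high items.
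\item On the floor: $P$ or the long low items, the short low items by increasing height, and then $R$.
\end{itemize}
By (S2), a long item gets the same position in both of its sequences. The items of $M_1$ hang from height $c$, and those of $M_2$ stand at height $b/2$.

The long low items and $M_1$ lie below height $c$, and all short high items lie above it. Likewise, the long high items and $M_2$ lie above height $b/2$, and all short low items lie below it. It remains to compare $M_1$ with the floor and $M_2$ with the ceiling.

Let $m\in M_1$, and consider the original columns of the items of $M_1$ that are at least as high as $m$. In each of them the low item is $P$ or a short item inside $[s,e]$ that is compatible with $m$. So the part of $P$ in $[s,e]$, together with the short low items compatible with $m$, is at least as wide as these columns. In the new order these low items fill an interval that starts where $M_1$ starts. Hence $m$ lies entirely above them, and it is compatible with $P$ by (S3).

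The same argument applies to $M_2$, using (S1) and (S4). The only frames that can overlap are those of $M_1$ and the short low items, and those of $M_2$ and the short high items. They form facing pairs, because $M\le b-1/4$ gives $(M+3/4)/2\le c$.
\end{proof}

The proof only uses which items share columns. It does not need the original columns of an item inside $[s,e]$ to be consecutive. If the box is enlarged by more than $1/4$, the high items simply move further up.

\section{Reordering in the General Case}\label{sec:general}

Let $B$ be a box of height $b\le1$ in a packing, such that no item passes through its floor or ceiling. A tall item that passes through its left or right side is \emph{protruding}. Suppose that the tall items intersecting $B$ have been moved vertically, keeping their vertical order, to a feasible packing in a box $B^+$ over the same interval. We assume:
\begin{enumerate}
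\item[(E)] If $b>1/2$, then $B^+$ has height at least $b+1/4$. If the distance from a protruding item to the floor or ceiling of $B$ exceeds $1/2$, then that distance has grown by at least $1/4$.
\end{enumerate}

\begin{lemma}\label{lem:box}
Without moving the protruding items, the other tall items of $B$ can be arranged in $\Oh(1)$ shelves in $B^+$. In this arrangement, the horizontal range of $B^+$ is divided into
\begin{itemize}
\item at most one block, in which full items and dummies stand on the floor,
\item at most eight sortable intervals, arranged as in Lemma~\ref{lem:sort}, and
\item $\Oh(1)$ intervals, each of which is spanned by a tall item.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $\lceil4b\rceil$. For $b\le1/4$ there are no tall items.

\step{Step 1: Full items.}
Give every column without a tall item a dummy full item. No tall item crosses a side of a full item. We can therefore move all non-protruding full items next to the leftmost one, shifting the columns between them. They form the block, which we sort.

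We treat the two sides of the block separately. On each side, push the non-protruding low items to the floor and the non-protruding high items to the ceiling.

\step{Step 2: The ends.}
At each end, cut off the interval spanned by the protruding item that reaches furthest inside. If a central item crosses the new end, cut off the interval up to its far side as well.

Let $Z$ be what remains. If $Z$ is nonempty, then $b>1/2$, and we add dummies as in Section~\ref{sec:simple}. The central items now tile $Z$. We call their endpoints \emph{free}.

\step{Step 3: Choosing the cuts.}
Let $S$ be the set of free points at which the height of the crossing low item is smallest. Let $s\in S$, and let $P$ be the low item crossing $s$.

Then $P$ is compatible with every middle item $m$ in $Z$. This is clear if $P$ is absent. Otherwise, an endpoint of $m$ is crossed by a low item that is at least as high as $P$, and this item meets $m$.

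Moreover, the endpoints of a long low item are not crossed by any low item. So if $Z$ contains such an item, then its endpoints belong to $S$ and $P$ is absent. Define $E$ in the same way, using high items.

Let $u$ and $v$ be the first and the last point of $S\cup E$. With at most one more cut, we divide $[u,v]$ into intervals that have one end in $S$ and the other in $E$. Up to reflection, they satisfy (S2)--(S4).

Next consider $[v,q]$, where $q$ is the right end of $Z$. It contains no long item, and by symmetry we may assume $v\in S$. If no low item crosses $q$, put $e=q$. If a low item $R$ crosses $q$, let $e$ be the right end of the first middle item in $[v,q]$ that meets $R$. Then $R$ spans $[e,q]$, and only the last middle item of $[v,e]$ meets $R$. This item also meets the high item crossing $e$, if there is one. Hence $[v,e]$ satisfies (S2)--(S4). The part to the left of $u$ is symmetric.

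If one of these at most four intervals violates (S1), then it is covered by at most three tall items, and we cut it into spanned intervals. Otherwise we apply Lemma~\ref{lem:sort}. No item that crosses a cut is moved from now on.

\step{Step 4: Spanned intervals.}
Let an interval be spanned by a tall item $i$, which we leave in place. The boxes above and below $i$ have original height less than $b-1/4\le3/4$. The second part of (E) is therefore vacuous for them.

Suppose that the box above $i$ has original height greater than $1/2$. Then either $i$ is protruding, or $i$ is low and stands on the floor. In both cases the box has grown by at least $1/4$. The box below $i$ is symmetric. Thus both boxes satisfy (E), and the induction hypothesis applies.
\end{proof}

\section{Structure Result}\label{sec:structure}

We now add the non-tall items. At first they may be cut into vertical slices, and slices of small total area may be \emph{lost}. The parameter $\eps$, with $1/\eps$ integral, controls only this loss. It never enters the height of the packing.

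\begin{lemma}\label{lem:thin}
Let $B$ have height at most $1/2$, and let $B^+=B$. Without moving the protruding items, the tall items can be arranged in $\Oh(1/\eps)$ shelves and the slices in $\Oh(1/\eps)$ further rectangles. The lost area is at most $\eps$ times the area of $B$, plus the width inside $B$ of the protruding items.
\end{lemma}

\begin{proof}
Each column contains at most one tall item. We give up the slices in the columns of the protruding items. We sort the other columns by decreasing height of their tall item, which we put on the floor.

Divide these columns into $1/\eps$ pieces of equal width. A tall item crossing a division becomes a shelf of its own. In each piece, take the rectangle above its highest tall item. It can hold the slices of the preceding piece, so only those of the last piece are lost.
\end{proof}

\begin{lemma}\label{lem:middle}
In Lemma~\ref{lem:box}, let $B^+$ have width $D$ and height $b+1/4$. Then the tall items can be arranged in $\Oh(1/\eps)$ shelves and the slices in $\Oh(1/\eps)$ further rectangles. The lost area is at most $3\eps D$, plus the width inside $B$ of $\Oh(1/\eps)$ tall items.
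\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:box}, and call the columns of the spanned intervals \emph{bad}. Elsewhere, split the shelves so that heights within a shelf differ by at most $\eps$.

Split each hanging shelf of middle items at the ends of the frames of high items. An item crossing such an end stays where it is, and its columns become bad. Raise each other part until it touches the frame above it. Symmetrically, lower the standing shelves of middle items. This only increases the distances in facing pairs.

Cut $B^+$ vertically at the ends of all frames. Outside the bad columns, the space between two consecutive cuts that is not covered by frames is a single rectangle, possibly empty. Fill these rectangles with slices, one column at a time, until the next slice does not fit.

A slice has height at most $1/4$. So if slices remain at the end, every column that is not bad contains items and slices of total height at least $b-3\eps$. The original content of $B$ has area at most $bD$, and the bound follows.
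\end{proof}

The lost slices may have height exactly $1/4$. The next lemma provides room for them.

\begin{lemma}\label{lem:gap}
There are absolute constants $\gamma,\nu>0$ with the following property. Suppose that in Lemma~\ref{lem:middle} all tall items intersecting $B$ have width at most $\nu D$, and put $g=\gamma D$. Then we can also keep a rectangle of width $g$ and height $1/4$ empty. This increases the bound on the lost area by at most $g/500$.
\end{lemma}

\begin{proof}
Put $\xi=10^{-4}$, $\gamma=(1/\xi+1)^{-4}/4000$ and $\bar w=\nu D$. Choose $\nu$ so small that $\bar w\le g/100$ and the spanned intervals of Lemma~\ref{lem:box} have total length at most $D/10$. Then the block or one of the sortable intervals has length at least $D/10$. We change the arrangement there.

\step{Step 1: A typical column.}
For an original column of this interval, let $h_1$ be the height of its low or full item, $h_2$ that of its middle item, and $h_3$ that of its high item. A missing item has height $0$. Let $h_4$ be the total height of the slices in the column.

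The \emph{type} of a column consists of the four numbers $\lfloor h_j/\xi\rfloor$ and of whether it has a full, a long low, a long high or a middle item. The columns of some type form a set $U$ of width at least $100g$.

Call a column of $U$ \emph{$j$-small} if less than a fifth of $U$ has a value $h_j$ at most its own. Less than a fifth of $U$ is $j$-small. So some column is not $j$-small for any $j$. Let $h_1^*,\dots,h_4^*$ be its values and $\Sigma\le b$ their sum. For every $j$, columns of $U$ of total width at least $20g$ satisfy
\begin{equation}\label{eq:star}
h_j^*-\xi\le h_j\le h_j^*.
\end{equation}

\step{Step 2: Choosing the items.}
We choose sets $X_0$, $M_0$ and $Z_0$ among the items that realize \eqref{eq:star} for $j=1,2,3$, respectively, as far as the type has such items. Their widths satisfy
\[
2g\le w(M_0)\le2g+\bar w\le w(X_0),\,w(Z_0)\le2g+2\bar w .
\]
Our aim is to place them above one another over an interval of width $g$, called the \emph{core}. In the block it suffices to put the items of $X_0$ side by side.

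So consider a sortable interval, arranged as in Lemma~\ref{lem:sort}. Let $a$ be the left end of $M_1$ and $z$ the right end of $M_2$. We \emph{protect} $P,Q,L,R$ and $M_2$, the short low items and the middle items that intersect $[a,a+10g]$, and the short high items that intersect $[z-10g,z]$.

Since $w(M_2)\le2\bar w$, less than $11g$ of width is protected in each of the three sequences. Hence the three sets can be chosen among unprotected items.

\step{Step 3: Taking the items out.}
If $Z_0$ consists of short items, remove it and close the gaps towards $z$. The high items over $[z-10g,z]$ do not change.

If $X_0$ consists of short items, remove it and close the gaps towards $a$. If $M_1$ ends before $a+10g$, it is not affected. Otherwise choose a set $M_3$ of consecutive items of $M_1$ within $[a+5g,a+10g]$, with $3g\le w(M_3)\le3g+\bar w$. Remove $M_3$ and $M_0$ from $M_1$, and close the gaps towards $a$.

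The items before $M_3$ keep their low neighbours. The items after it move left by at least $3g$, whereas low items move left by less than $3g$. The short low items increase to the right, and $P$ is compatible with all middle items. So the rest of $M_1$ still lies above compatible items.

Let $M_3$ stand at height $b/2$ directly to the left of $M_2$, sorted by increasing height. It then lies in $[z-4g,z]$. We check that it lies below compatible items.

For $m\in M_3$, the middle items at least as high as $m$ have total width at least $5g$. The high items in their original columns are compatible with $m$. Leaving out $L$ and $Q$, these have total width at least $5g-2\bar w>4g$. As the high items are sorted, those over $[z-4g,z]$ are compatible with $m$, except possibly for $Q$. By (S4), either $Q$ is compatible too, or the part of $Q$ in the interval lies entirely above $M_2$.

\step{Step 4: Building the core.}
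Suppose that the type has a long low item. Put $X_0$ first among the long low items, and put $Z_0$ directly after $L$. If the type has a long high item, put $Z_0$ last among the long high items, and put $X_0$ directly before $R$. In both cases the two sets lie above one another over a width of more than $g$.

Suppose that the type has a middle item. Then $M_3$ exists, and we put $M_0$ between the rest of $M_1$ and $M_3$. Insert $X_0$ into the floor sequence at the first item boundary at or after the left end of $M_0$. Insert $Z_0$ into the ceiling sequence so that it ends at the last item boundary at or before the right end of $M_0$. Nothing changes below the rest of $M_1$ or above $M_3\cup M_2$.

The items of $M_0$ that are not entirely above $X_0$ lie within $2\bar w$ of its left end, and hence below $Z_0$. They stand at height $b/2$. Those that are not entirely below $Z_0$ lie above $X_0$, and they hang from height $c$. Both placements are feasible, since $h_2^*+h_3^*$ and $h_1^*+h_2^*$ are at most $b-1/4$. The remaining items of $M_0$ have width at least $2g-4\bar w>g$. They hang from the frame of $Z_0$.

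In every case, the core contains a free rectangle of height at least
\[
b+1/4-h_1^*-h_2^*-h_3^*\ \ge\ 1/4+h_4^* .
\]
We keep a part of height $1/4$ empty. Into the other part we put the slices from columns of $U$ of total width $g$ that satisfy \eqref{eq:star} for $j=4$.

\step{Step 5: The remaining slices.}
Continue as in Lemma~\ref{lem:middle}, except that $X_0$, $M_0$ and $Z_0$ are not split by height. This costs an area of at most $9\xi g$.

Each column of the core holds a total height of at least $\Sigma-4\xi$. Each column of $U$ originally held at most $\Sigma+4\xi$. In the area count of Lemma~\ref{lem:middle}, we compare the core with columns of $U$ of width $g$, which costs at most $8\xi g$. The additional loss is at most $17\xi g<g/500$.
\end{proof}

To undo the slicing we need a second kind of container. A \emph{bin} is a $u\times v$ rectangle with parameters $\omega$ and $\tau$. Here $u$, $\omega$, $1/\tau$ and $v/\tau$ are integers, and $u\ge2\omega$. It may hold items of width at most $\omega$, height at most $\tau$ and total area at most $(u-\omega)(v-2\tau)$. The next lemma is standard and follows the approach of Kenyon and R\'emila~\cite{KR}.

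\begin{lemma}\label{lem:unslice}
Consider $r$ disjoint rectangles in a region of width $D$ and height $5/4$. Suppose that a set of non-tall items of width at most $\omega$ is packed into them in slices, with lost area $A$. Then the items can be packed unsliced into $C$ shelves and bins inside these rectangles, except for items of total area at most $A+\eps D+C\omega$. Both $C$ and the bin parameter $\tau$ depend only on $r$ and $\eps$.
\end{lemma}

\begin{proof}
We may assume that $\omega\ge1$ is an integer. Put $\tau=\eps/(4r)$.

Sort the packed slices higher than $\tau$ by decreasing height, and form groups of width $\eps D$. There are $G=\Oh(1/(\tau\eps))$ groups. Drop the first group, which has area at most $\eps D/4$. Move each other group to the place of its predecessor, and round its heights up to the least height in that predecessor.

The configuration LP for this packing has one equation for each rectangle and one for each rounded height. A basic solution uses at most $r+G$ configurations. Each is a stack of at most $2/\tau$ slots with a free rectangle on top.

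The slices give a fractional assignment of the items higher than $\tau$ to slots that are high enough. Take a basic assignment that maximizes the assigned area. The number of fractional items in it is at most the number of slots. Drop these items and make each slot a shelf.

The free rectangles have at least the area of the packed slices of height at most $\tau$, and their total width is at most $rD$. A free $u'\times v'$ rectangle contains a bin of capacity at least $u'v'-3\tau u'-2\omega v'$, whenever this number is positive. Fill the bins greedily. If items remain, less than $\omega\tau$ of the capacity of each bin is unused. The further loss is at most $3\tau rD+\Oh((r+G)\omega)$.
\end{proof}

A packing is \emph{$K$-structured} if it consists of at most $K$ shelves and bins, every bin has $1/\tau\le K$, and bins and frames overlap only in facing pairs of shelves.

\begin{lemma}[Structure Lemma]\label{lem:structure}
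\leavevmode
\begin{enumerate}
\item[(a)] For every $k$ there are $\mu>0$ and $K$ with the following property. Suppose that there is a packing of height at most $1$ in which every column contains at most $k$ items wider than $\mu W$. Then there is a $K$-structured packing of height at most $5/4$.
\item[(b)] There are absolute constants $\mu_0>0$ and $K$ such that the same conclusion holds if all widths are at most $\mu_0W$ and there is a non-contiguous schedule of makespan at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) first. The constants $\rho$, $\eta$, $1=\delta_0>\delta_1>\dots>\delta_m$ and $\mu$ are chosen in this order and depend only on $k$. We take
\[
\eta^{-1}=\lceil2\cdot10^4/(\gamma\rho^k)\rceil,\qquad m=k/\eta,\qquad \mu=\min\{\delta_m,\rho^{k+1}\}.
\]
The constant $\rho\le\nu/2$ is specified in Step~4, and the $\delta_i$ are specified in Step~5.

\step{Step 1: A place for the empty rectangle.}
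Start with $J_0=[0,W]$. As long as some item does not span $J_i$ but overlaps it in a length greater than $\rho|J_i|$, let $J_{i+1}$ be that overlap. After $k+1$ rounds, $k+1$ items wider than $\rho^{k+1}W$ would share a column. So the process stops earlier.

Let $J$ be the middle half of the last interval. Put $D=|J|\ge\rho^kW/2$ and $g=\gamma D$, so that $\eta W\le g/10^4$. Every item that intersects $J$ either spans $J$ or has width at most $2\rho D$.

\step{Step 2: Fixed items.}
The items wider than $\mu W$ have total width at most $kW$. So for some $i<m$, the \emph{medium} items, whose widths lie in $(\delta_{i+1}W,\delta_iW]$, have total width at most $\eta W$.

We \emph{fix} the items that span $J$, and the items wider than $\delta_iW$ that do not intersect $J$. There are at most $k+k/\delta_i$ fixed items.

\step{Step 3: Shifting.}
Raise every item whose bottom is at height at least $1/2$ by $1/4$. The packing stays feasible.

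Draw vertical lines through the ends of $J$ and the sides of the fixed items. They cut the strip into slabs, one of which is $J$. The fixed items divide each slab into at most $k+1$ boxes, some of which may have height $0$.

In each slab one box has grown by $1/4$. It lies above all fixed items of the slab that were not raised, and below all that were. This box satisfies (E). Indeed, an item more than $1/2$ above its floor was raised, and an item more than $1/2$ below its ceiling was not. Every other box has height at most $1/2$ and has at most been translated together with its content.

Each fixed or protruding item forms a shelf of its own.

\step{Step 4: The slab $J$.}
Let $\eps=1/\lceil10^4/\gamma\rceil$. Apply Lemma~\ref{lem:gap} to the enlarged box of $J$ and Lemma~\ref{lem:thin} to its other boxes. Then apply Lemma~\ref{lem:unslice} to the non-tall items that intersect $J$ and are not fixed, counting their parts outside $J$ as lost. The unpacked items have area at most
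\[
g/500+5\eps D+\Oh_k(1)\,\rho D .
\]
The hidden constant does not depend on $\rho$. We choose $\rho$ so small that this area is at most $g/200$ and $12\rho D\le g/1000$.

\step{Step 5: The other slabs.}
Set aside the remaining non-tall medium items. Apply Lemmas~\ref{lem:middle} and~\ref{lem:thin}, with $\eps=\eta$, to all other boxes. Then apply Lemma~\ref{lem:unslice} once to all the rectangles obtained, with $\omega=\delta_{i+1}W$.

Consider the tall items whose widths occur in the loss bounds. The medium ones have total width at most $\eta W$. At most six others cross an end of $J$, and each of them has width at most $2\rho D$. All remaining ones have width at most $\delta_{i+1}W$. So the unpacked items, including those set aside, have area at most
\[
7\eta W+12\rho D+C'\delta_{i+1}W,
\]
where $C'$ depends only on $k$, $\eta$ and $\delta_i$. We choose $\delta_{i+1}\le\eta/C'$. Then this area is at most $g/200$.

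\step{Step 6: The unpacked items.}
These items are non-tall and have total area at most $g/100$. Each has width at most $g/100$, so $g\ge100$ if there are any. We put them into the empty $g\times\frac14$ rectangle.

Those higher than $1/16$ form a shelf of width at most $0.16g$. The others fit into a bin with $u=\lfloor0.8g\rfloor$, $v=1/4$, $\omega=\lfloor g/100\rfloor$ and $\tau=1/16$. This proves (a).

\step{Non-contiguous schedules.}
For (b), regard the machines as the columns of a single box of height $b=1$. Permute the columns so that those with a full item or without a tall item come first. They form the block. The remaining columns form a sortable interval in which $P,Q,L,R$ are absent.

The proofs of Lemmas~\ref{lem:sort}, \ref{lem:middle} and~\ref{lem:gap} use only which items share columns, so they apply to this division. Steps~4 and~6, with $J=[0,W]$, give the claim for a sufficiently small absolute constant $\mu_0$.
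\end{proof}

\section{Algorithms}\label{sec:algorithm}

We return to integral heights. A packing is $K$-structured \emph{for $T$} if it is $K$-structured after all heights are divided by $T$.

\subsection{Finding a structured packing}

\begin{lemma}\label{lem:dp}
Let $T$ be an integer. If there is a packing of height at most $5T/4$ that is $K$-structured for $T$, then a packing of height at most $5T/4$ can be found in $(nW)^{\Oh_K(1)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Round the left ends of all shelves and bins down. Since widths are integral, no two items, frames or bins start to share a column, and the packing remains structured.

\step{Step 1: Guessing.}
We guess the left end and the width of each shelf and bin. For a shelf, we also guess its height, which is the height of an item, its sorting direction, and whether it stands or hangs. For a bin, we guess $\omega$, $\tau$ and $v$.

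For any two of them that share a column, we guess which is the lower one and whether they form a facing pair. For a facing pair we guess $M$, which is a sum of two item heights. There are $(nW)^{\Oh_K(1)}$ guesses.

The vertical positions must satisfy a system of linear inequalities of constant size. Everything lies between heights $0$ and $5T/4$. The lines of a facing pair have distance at least $(M+3T/4)/2$. In every other pair that shares a column, the lower rectangle ends below the upper one. We solve this system, or reject the guess.

\step{Step 2: Conditions for facing pairs.}
Consider a facing pair of shelves $X$ and $Y$. Put $\sigma=(3T/4-M)/2$ and $d=\max\{\sigma,1\}$. For each number $\lambda=d\lfloor h(i)/d\rfloor$, where $i$ is any item, we impose the following condition.
\begin{quote}
$C(\lambda)$: no item of $X$ of height at least $\lambda$ meets an item of $Y$ of height greater than $M-\lambda$.
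\end{quote}
The structured packing satisfies all these conditions.

Conversely, suppose that they hold and that $i\in X$ meets $j\in Y$. Then $h(i)+h(j)<M+d$. Since heights are integral, this gives $h(i)+h(j)\le M+\sigma$, so the two items do not overlap.

Each of the two sets in $C(\lambda)$ occupies one end of its sorted shelf. So the condition depends only on the total widths of these two sets, which we call its two \emph{counts}.

\step{Step 3: Conditions for bins.}
For the bins only, round heights up to multiples of $T/(Kn)$. This adds an area of at most $\omega\tau\le(u-\omega)\tau$ to the content of a bin. We require that the rounded area in each bin is at most $(u-\omega)(v-\tau)$. The structured packing satisfies this requirement, and NFDH can pack every set of admissible items that satisfies it.

\step{Step 4: The dynamic program.}
We scan the items by decreasing value of $|h(i)-3T/8|$. Each item is assigned to a shelf that is high enough, or to a bin whose parameters admit it.

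A state records the rounded area in each bin. For each shelf it records two widths: that of its items higher than $3T/8$, and that of its other items. At the end, these two must add up to the guessed width of the shelf.

Consider a count that is defined by a height threshold $\theta$. It can be read from the state when the scan passes the distance $|\theta-3T/8|$. Items at exactly this distance are taken before or after the reading, according to whether the threshold is strict. If $\theta>3T/8$, the count is the first recorded width. Otherwise it is the guessed width minus the second recorded width.

When the first count of a condition becomes known, we store it in the state. When the second becomes known, we check the condition and forget both.

The two thresholds of $C(\lambda)$ have distances $|\lambda-3T/8|$ and $|\lambda+2\sigma-3T/8|$ from $3T/8$. These differ by at most $2d$. Hence, when the scan is at distance $t$, a stored count belongs to a multiple $\lambda$ of $d$ within $2d$ of $3T/8-t$ or of $3T/8+t$. There are at most ten such multiples for each facing pair.

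A state thus consists of $\Oh(K^2)$ integers, each of size $\Oh(KnW)$. For the correct guess the program finds an assignment, and every assignment it finds yields a feasible packing.
\end{proof}

\subsection{Strip Packing}

We need a simple padding argument. Add $N$ items of width $1$ and height $4$ to an instance, and widen the strip by $N$. In a packing of height $4$, the new items fill whole columns. So the padded instance has a packing of height $4$ if and only if the original instance has one. For $N=\lceil W/\mu\rceil$, no item is wider than a $\mu$-fraction of the new strip.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu$ and $K$ from Lemma~\ref{lem:structure}(a), applied with $9k$ in place of $k$. We run two algorithms and return the better packing.

The first is the algorithm of~\cite{JS} with $\eps=1/8$. If $\OPT\ge8h_{\max}$, its packing has height at most $\frac54\OPT$.

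Suppose that $\OPT<8h_{\max}$. A column of an optimal packing then contains fewer than $8k$ items of height at least $h_{\max}/k$. So it contains at most $9k$ items wider than $\mu W$. By Lemma~\ref{lem:structure}(a), the algorithm of Lemma~\ref{lem:dp} succeeds for every integer $T\ge\OPT$.

The second algorithm is a binary search between $h_{\max}$ and $8h_{\max}$. It finds a successful $T$ such that $T=h_{\max}$ or $T-1$ is unsuccessful. Then $T\le\OPT$, and the packing has height at most $\frac54\OPT$.

For the lower bound, a ratio below $5/4$ would decide whether $\OPT\le4$. This question is strongly NP-hard~\cite{HJRS}. By padding, it remains so when no item is wider than $\mu W$.
\end{proof}

\subsection{Contiguous and non-contiguous schedules}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The upper bound is Lemma~\ref{lem:structure}(b). The algorithm of Lemma~\ref{lem:dp} succeeds for every $T\ge\OPTnc$, so binary search finds the packing.

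For tightness, it suffices to give an instance with $\OPTnc=4$ and $\OPT\ge5$, and then to pad it. The following instance is modelled on one period of the construction in~\cite{HJRS}. Each item has a set $S\subseteq\{1,\dots,6\}$ of digits and the width $\sum_{j\in S}10^j$. The strip has width $\sum_{j=1}^610^j$.
\[
\begin{array}{l|ccccccccc}
\text{item}&A&B&a&b&c&\alpha&\beta&\gamma&\delta\\\hline
\text{digits}&1&5&2,3&3,4&6&4,5,6&1,2,6&4&2\\
\text{height}&3&3&2&2&2&1&1&1&1\\
\text{rows}&1\text{--}3&2\text{--}4&1\text{--}2&3\text{--}4&2\text{--}3&1&4&2&3
\end{array}
\]
Reserve $10^j$ machines for digit $j$. The last line of the table then describes a non-contiguous schedule of makespan $4$ without idle time.

Suppose that there is a packing of height $4$ with integral coordinates. It has no empty space, and no carries occur when widths are added. So in each row, the digit sets of the items partition $\{1,\dots,6\}$.

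After a vertical reflection, digit $1$ forces $A$ into rows 1--3 and $\beta$ into row 4. Digits $5$ and $6$ then place $\alpha$, $B$ and $c$ as in the table, and digits $3$, $2$ and $4$ place the other items as in the table. The set of digits to the left of an item determines its horizontal position, so this set is the same in all rows of the item.

After a horizontal reflection, $A$ is to the left of $B$. Then digit $5$ is not to the left of $A$. By row 1, neither are digits $4$ and $6$. By row 3, neither is digit $3$, and by row 1, neither is digit $2$. So $A$ touches the left wall. Symmetrically, $B$ touches the right wall.

Now digit $5$ is not to the left of $a$, and by row 1 neither is digit $6$. Hence $a$ is to the left of $c$. Symmetrically, $b$ is to the right of $c$. Thus digit $3$ is to the left of $c$ in row 2 and to its right in row 3, a contradiction.
\end{proof}

\section{Conclusion}

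For instances with a bounded number of wide flat items, the ratio $5/4$ is attained in pseudo-polynomial time, and it is optimal unless $\mathrm{P}=\mathrm{NP}$. For sufficiently narrow jobs, the same number is the price of contiguity.

Instances with many wide flat items remain open. The known ways of grouping such items into few containers need a little extra height, while our reordering can create columns of height exactly $\frac54\OPT$. A general solution along these lines would have to control where such columns lie relative to the ends of the flat items. It is also open whether the price of contiguity exceeds $5/4$ when wide jobs are allowed.

\end{document}
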